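# DL-REC: Order-Optimal Two-Way Communication for Statistical Queries & High-Dimensional Linear Models under Strong Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy coding (REC) shrinks the upload of a private federated client to a few bits, which leaves the download as the main cost. We determine the least *total* communication for two tasks under local differential privacy with $\varepsilon\le1$, point-to-point links and free shared randomness. For every finite family of statistical queries, one REC download and one private bit per client match the best fully interactive protocol, up to constant factors in bits and error. For learning a linear model in the unit ball with any normalized convex Lipschitz loss of the residual, to small excess risk $\alpha$ in dimension $d\ge16/\alpha^2$, the optimum is $\Theta(dS^2/(\varepsilon^2\alpha^2))$ bits. Here $S$ is an explicit sum of moduli of smoothness of the loss, and the constants are universal. In our protocol, DL-REC, the factor $S^2$ is the order of the download per client. It is constant for losses with bounded third derivative, $\log^2(1/\alpha)$ for the Huber loss, and $\alpha^{-2}$ for the absolute loss.

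## 1 Introduction

Federated learning (FL) is limited both by the privacy of its clients and by the bandwidth of their links. Triastcyn et al. (2021) showed that the two constraints can work together. A differentially private (DP) message carries little information, and their method DP-REC uses REC to send it in a handful of bits. Such compression has since been made exact and nearly optimal (Liu et al., 2024).

This argument says nothing about messages from the server. DP-REC shortens them by sending either the model or the log of past updates, whichever is smaller. Even so, the uploaded indices in its StackOverflow experiment come to about 0.5 MB (1500 rounds, 60 clients, 42 bits), out of a reported total of 32 GB. Nearly all the rest is download. A client that will answer with one noisy bit may not need the whole model, however. We ask how much it does need, and whether any protocol can lower the sum of both directions.

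We answer these questions for local privacy with $\varepsilon\le1$.

* **Every query family.** We characterize the total communication needed to answer a statistical query that the server selects from a finite family. Up to constant factors in bits and error, it is optimal to use REC on the downlink and randomized response on the uplink (Theorem 1).
* **Every convex Lipschitz loss.** For linear models in the unit ball with real offsets and small excess risk, we give a formula for the total communication in terms of the loss. It is tight up to universal constants when $d\ge16/\alpha^2$, and often for much smaller $d$ (Theorem 2). The matching protocol, *Downlink REC* (DL-REC), has a download per client that does not depend on $d$.

The lower bounds allow arbitrary interaction and approximate privacy with $\delta\le10^{-4}/n$ for $n$ clients. They show that local privacy can greatly increase total communication. For absolute-loss regression with $d\asymp\alpha^{-2}$, the increase is a factor $\Omega(d)$ even at $\varepsilon=1$.

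## 2 DL-REC for private and efficient two-way communication

A protocol has a server and $n$ clients, where the designer chooses $n$. The clients hold independent records $z_i$ from an unknown law $P$. All parties share a random seed $R$, which is independent of the inputs and includes the server's coins. Clients also have private coins.

Messages are nonempty bit strings on point-to-point links. Each client first sends a check-in message. The server may then contact clients in any order and any number of times, and each of its messages is answered. A client acts only on its index, its record, its coins, $R$ and the messages it has received. These conventions stop the server from signalling for free through timing, or through its choice among idle clients. Protocols halt almost surely on all inputs.

The server's *view* consists of $R$ and all messages. We call a protocol **$\varepsilon$-private** if, for every input of the server, the view is $(\varepsilon,\delta)$-DP under replacement of one record, with $\delta\le10^{-4}/n$. Our own protocols have $\delta=0$. The **cost** is the expected number of bits in both directions, maximized over $P$ and the server's input.

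Throughout, $0<\varepsilon\le1$, and $c,C$ denote positive universal constants that may change between lines. We write $Ph=\int h\,dP$, also for signed measures. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2\le\|P-Q\|_1$, and $\mathrm{TV}\le H$ for probability measures.

### 2.1 REC on the downlink

We use the exact form of REC (Harsha et al., 2007; Li & El Gamal, 2018). For a shared prior $p$ on a Euclidean space, there is a scheme with shared randomness by which a sender holding any law $q$ gives the receiver a sample with law exactly $q$. Its expected length is $O(1+\mathrm{KL}(q\|p))$ bits. Our sender is the server, so this step needs no privacy analysis.

A client reports a number $t\in[-1,1]$ by *randomized response*: it sends $o\in\{\pm1\}$ with mean $t\tanh(\varepsilon/2)$. This bit is $(\varepsilon,0)$-DP whatever the seed and the download were.

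### 2.2 Optimal communication for statistical queries

Let $F=(f_a)_{a\in A}$ be a finite family of real functions on a finite set $\mathcal Z$. The server holds $a$ and must estimate $Pf_a$ with expected absolute error at most $\alpha$. Let $\mathrm{Comm}_\alpha(F)$ be the infimum of the cost over $\varepsilon$-private protocols that do so.

A *query code* consists of a prior $p$ and laws $(q_a)_{a\in A}$ on functions $g:\mathcal Z\to\mathbb R$. Its bias is $\max_a\min_{c_a\in\mathbb R}\|f_a-c_a-\mathbb E_{q_a}g\|_\infty$. Define

$$
\kappa_\alpha(F)=\inf_{\text{codes of bias}\,\le\,\alpha}\ \Big(\max_a\mathbb E_{q_a}\|g\|_\infty^2\Big)\Big(1+\max_a\mathrm{KL}(q_a\|p)\Big).
$$

To run a code, the server sends each client a fresh question $g\sim q_a$ by REC. The client reports $g(z)/\|g\|_\infty$ by randomized response, with $0/0=0$.

**Theorem 1.** *For every finite family $F$ on a finite domain, every $0<\varepsilon\le1$ and every $\alpha>0$,*

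$$
c\,\frac{\kappa_{6\alpha}(F)}{\varepsilon^2\alpha^2}\ \le\ \mathrm{Comm}_\alpha(F)\ \le\ C\,\frac{\kappa_{\alpha/2}(F)}{\varepsilon^2\alpha^2}.
$$

*The upper bound is attained by running a query code.*

*Proof.* See Appendix A.2. ∎

The constants do not depend on $|A|$ or $|\mathcal Z|$. Thus any interactive protocol with error $\alpha$ can be replaced by a query code with error $12\alpha$, pure privacy and at most a constant multiple of the cost.

### 2.3 Learning linear models with DL-REC

Now a record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|_2\le1$, $y\in\mathbb R$ and $\mathbb E|y|<\infty$. Let $\varphi:\mathbb R\to\mathbb R$ be convex, normalized to have Lipschitz constant exactly $1$. The risk is

$$
L_P(w)=\mathbb E\,\varphi(\langle w,x\rangle+y).
$$

In regression, the offset $y$ is minus the response. In classification, it can be the signed score of a frozen base model. The server must output $\hat w$ in the unit ball with $\mathbb EL_P(\hat w)-\min_{\|w\|\le1}L_P(w)\le\alpha$ for every $P$.

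Write $\Delta_s\varphi(t)=\varphi(t+s)-\varphi(t)$. The moduli of smoothness of the loss are $\omega_k(h)=\sup_{t,\,0<s\le h}|\Delta_s^k\varphi(t)|$. Define

$$
J=\min\{j\ge0:\omega_2(2^{-j})\le\alpha\},\qquad S_K=1+\sum_{j=0}^K4^j\omega_3(2^{-j}).\tag{1}
$$

Below the scale $2^{-J}$, the loss is affine up to $O(\alpha)$. The sum $S_J$ measures how far it is from quadratic on the coarser scales, and is a truncated Besov norm of type $B^2_{\infty,1}$. Since $\omega_2(h)\le2h$ and $\omega_3(h)\le4h$, we have $4^J\le16/\alpha^2$ for $\alpha\le1$, and $S_J\le2^{J+3}$.

A copy of $w$ with Gaussian noise of standard deviation $2^{-j}$ costs $O(4^j)$ bits in any dimension. DL-REC gives most clients a coarse copy. A few receive finer copies and report corrections.

Let $\varphi_\tau(t)=\mathbb E\varphi(t+\sqrt\tau Z)$, with $Z$ standard normal. Put $I=J+2$ and $j_0=\min\{I,\lceil\log_2S_I\rceil\}$. For $j_0<j\le I$, set

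$$
\psi_j=\varphi'_{4^{-j}}-\varphi'_{7\cdot4^{-j}},\qquad B_j=C\,2^j\omega_3(2^{-j}),\qquad p_j=\tfrac18S_I\,\omega_3(2^{-j}).
$$

At the base level, set $\psi_{j_0}=\varphi'_{4^{-j_0}}$, $B_{j_0}=1$ and $p_{j_0}=1-\sum_{j>j_0}p_j$. Appendix A.4 checks that $|\psi_j|\le B_j$ for a suitable $C$, and that $p_{j_0}\ge1/2$.

> **Algorithm 1** (server). Start from $w_1=0$. For each client $i=1,\dots,n$:
> 1. Read a fresh level $j\sim(p_j)$ and direction $\xi\sim\mathcal N(0,\mathbf I)$ from $R$.
> 2. Send $\tilde w\sim\mathcal N(w_i,4^{-j}\mathbf I)$ by REC with prior $\mathcal N(0,4^{-j}\mathbf I)$.
> 3. Receive $o$ and set $\hat g=\sqrt{\pi/2}\,B_j\,o\,\xi\,/\,(p_j\tanh(\varepsilon/2))$.
> 4. Obtain $w_{i+1}$ by a step along $-\hat g$ and projection onto the unit ball.
>
> Output the average of $w_1,\dots,w_n$.

> **Algorithm 2** (client). Check in with one fixed bit and decode $\tilde w$. With a private standard normal $Z$, form
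> $$t=\langle\tilde w,x\rangle+y+2^{-j}\sqrt{1-\|x\|^2}\,Z.$$
> Report $\psi_j(t)\,\|x\|\operatorname{sign}\langle x,\xi\rangle/B_j$ by randomized response.

### 2.4 Communication analysis of DL-REC

**Theorem 2.** *There are universal constants $\alpha_0,d_0>0$ such that the following holds for every convex $\varphi$ with Lipschitz constant exactly $1$, and all $0<\varepsilon\le1$, $0<\alpha\le\alpha_0$ and $d\ge d_0$.*

*(a) DL-REC is $(\varepsilon,0)$-DP and solves the task of Section 2.3 with $O(d/(\varepsilon^2\alpha^2))$ clients. Each uploads two bits and downloads $O(S_J^2)$ bits in expectation.*

*(b) Every $\varepsilon$-private protocol for that task has cost at least*

$$
c\,\frac{d\,S^2_{\min\{J,\lfloor\log_4d\rfloor\}}}{\varepsilon^2\alpha^2}.
$$

*Hence the optimal cost is $\Theta(dS_J^2/(\varepsilon^2\alpha^2))$ when $d\ge4^J$, and in particular when $d\ge16/\alpha^2$.*

*Proof.* See Appendices A.4 and A.5. ∎

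Both lower bounds rest on one inequality. A private client effectively answers a single bounded question, and $k$ downloaded bits select that question from $e^{O(k)}$ candidates. If every fixed question has a sub-Gaussian signal, then the squared signal of the selected one grows at most linearly in $k$.

**Lemma 3.** *Let $a$ be a finitely valued random parameter, independent of all coins. It determines the server's input, if any, and record laws $P_a,P_a^1,\dots,P_a^D$. Let $\Pi_a,\Pi_a^l$ be the corresponding laws of the view. Suppose that every measurable $h$ with $|h|\le1$ satisfies*

$$
\mathbb E_a\exp\Big(\Psi^{-2}\sum_{l=1}^D(P_ah-P_a^lh)^2\Big)\le2.\tag{2}
$$

*Then every $\varepsilon$-private protocol with $\varepsilon\le1$ and cost at most $T$ satisfies*

$$
\frac1D\sum_{l=1}^D\mathbb E_aH^2(\Pi_a,\Pi_a^l)\le\frac{300\,\varepsilon^2\Psi^2T}{D}+\frac1{50}.
$$

*Proof.* See Appendix A.1. ∎

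**Why the scales add up.** The hard instance hides a gradient at all scales at once, with weight $2^j$ at scale $2^{-j}$. A client with $k$ downloaded bits sees essentially only the scales with $4^j\le k$, so its signal is $O(\sqrt k)$. The risk depends on the sum over all scales, which is of order $S_J$.

**Comparison with non-private learning.** Without privacy, a client in Algorithm 2 can report on $d$ independent directions $\xi$, with $\tanh(\varepsilon/2)$ replaced by $1$. The averaged estimate has second moment $O(1)$, so $O(\alpha^{-2})$ clients suffice. When $d\ge4^J$, the cost is then $O(d/\alpha^2)$. Local privacy therefore multiplies the optimal cost by $\Omega(S_J^2/\varepsilon^2)$.

**Larger local datasets.** A client with several records can average the number it reports over them. Part (a) then holds with client-level privacy, for the risk in which clients have equal weight.

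## 3 Related work

Compression of private uploads goes back to the one-bit protocol of Bassily & Smith (2015). Chen et al. (2020), Feldman & Talwar (2021), Shah et al. (2022) and Liu et al. (2024) obtain optimal or nearly optimal uploads in various senses. These results do not charge for telling a client which mechanism to apply.

Downlink compression has mostly been studied without privacy. Philippenko & Dieuleveut (2021) keep an exact model at the server and send perturbed copies, as we do. Dorfman et al. (2023) treat newly arriving clients, Egger et al. (2025) use minimal random coding in both directions, and Condat et al. (2026) combine two-way compression with local training. Lower bounds in this line, such as that of Gruntkowska et al. (2024), concern methods built from a prescribed class of compressors. We know of no published characterization of total communication over all locally private protocols for a given loss or query family.

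The closest work studies interaction in local privacy. Edmonds et al. (2020) characterize non-interactive query answering by a factorization norm, and obtain hard distributions by duality. Theorem 1 follows that strategy, with a price on the server's messages. Wang et al. (2020) learn linear models non-interactively through polynomial approximation, and Dagan & Feldman (2020) prove that this can require exponentially many clients. From the latter we take the idea of mixing product measures along a hidden sign vector so that low moments cancel. Our instance superposes such cancellations at all scales. Joseph et al. (2020) relate the number of clients to two-party communication, but leave downloads free.

Lemma 3 uses the Hellinger argument of Jayram (2009), which Braverman et al. (2016) and Duchi & Rogers (2019) brought to distributed estimation. Its selection step is related to the bound of Russo & Zou (2016). DL-REC combines randomized smoothing (Duchi et al., 2012) with multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). Its uplink is a one-bit form of the sampler of Duchi et al. (2013).

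## 4 Examples

Table 1 evaluates (1) for common losses. In each row, the optimal cost is of order $d/(\varepsilon^2\alpha^2)$ times the third column.

*Table 1: Orders of magnitude, for $h\le1$, $\alpha\le\alpha_0$ and $d\ge d_0$. Constants in the third row depend on $\gamma$.*

| Loss $\varphi(t)$ | $\omega_3(h)$ | $S_J^2$ | Tight for |
|---|---|---|---|
| $\log\cosh t$ | $h^3$ | $1$ | all $d$ |
| Huber | $h^2$ | $\log^2(1/\alpha)$ | $d\ge1/\alpha$ |
| $\lvert t\rvert^\gamma/\gamma$ on $[-1,1]$, extended linearly, $1<\gamma<2$ | $h^\gamma$ | $\alpha^{2-4/\gamma}$ | $d\ge\alpha^{-2/\gamma}$ |
| Logistic, $\beta^{-1}\log(1+e^{\beta t})$, $1\le\beta\le1/\alpha$ | $\min\{\beta^2h^3,h\}$ | $\beta^2$ | $d\ge\beta^2$ |
| Absolute, hinge | $h$ | $\alpha^{-2}$ | $d\ge\alpha^{-2}$ |

The first two losses both have a Lipschitz derivative, yet their costs differ. The jump in the second derivative of the Huber loss contributes a constant to $S_J$ at every scale. For the absolute loss with $d\le\alpha^{-2}$, Theorem 2(b) gives $\Omega(d^2/(\varepsilon^2\alpha^2))$ bits. This is the cost of sending one bit per model parameter to each of $d/(\varepsilon^2\alpha^2)$ clients.

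## 5 Conclusion

Under strong local privacy, a constant upload per client suffices for both of our tasks, while the download depends on the question being asked. REC is an order-optimal way to send that question for every finite query family. For high-dimensional linear models, the resulting cost is set by the smoothness of the loss across scales.

Several cases remain open. Our lower bounds do not cover large local $\varepsilon$ or guarantees that are only central, so they do not show that the 32 GB reported for DP-REC are necessary. Theorem 2(b) uses real offsets and requires an output in the unit ball, and the two parts of the theorem can differ when $d<4^J$. We have also counted only bits, and make no claim about the running time of exact REC.

## Appendix A Proofs

### A.1 Proof of Lemma 3

Write $\tau_i$ for the conversation with client $i$. Let $q_i(\tau_i\mid R,z)$ be the probability that this client, holding $z$ and given the downloads in $\tau_i$, produces the uploads in $\tau_i$. Given $R$ and the inputs, the probability of a transcript is $\prod_iq_i(\tau_i\mid R,z_i)$ times the indicator that it is consistent with the server's strategy. This product form survives averaging over independent records.

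**Reduction to one client** (Jayram, 2009). Fix $a$ and $l$. Let $\Pi^E$ be the density of the view when clients in the set $E$ use $P_a^l$ and the others use $P_a$. Put $x_E=\sqrt{\Pi^E}-\sqrt{\Pi^\emptyset}$, an element of $L^2$. For disjoint $E,E'$, the product form gives $\Pi^E\Pi^{E'}=\Pi^{E\cup E'}\Pi^\emptyset$, and hence $\|x_{E\cup E'}\|=\|x_E-x_{E'}\|$.

Any $N$ vectors satisfy $\sum_{i<k}\|x_i-x_k\|^2\le N\sum_i\|x_i\|^2$. Averaging over perfect matchings shows that an even number $N$ of disjoint sets can be merged in pairs while multiplying $\sum\|x_E\|^2$ by at most $N/(N-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{k\ge1}(1-2^{-k})^{-1}<4$,

$$
H^2(\Pi_a,\Pi_a^l)\le4\sum_iH^2(\Pi_a,\Pi_a^{i,l}),\tag{3}
$$

where only client $i$ uses $P_a^l$ in $\Pi_a^{i,l}$.

**One bounded question.** Fix $i$ and a dummy record $z_0$. Let $Q_a$ be the law of the view when client $i$ holds $z_0$ and the others use $P_a$. Clip the ratio $q_i(\tau_i\mid R,z)/q_i(\tau_i\mid R,z_0)$ to $[e^{-\varepsilon},e^\varepsilon]$, and write the result as $1+2\varepsilon h(z)$. Set $h=0$ if the denominator vanishes. Then $|h|\le1$, and the function $h$ is determined by $(R,\tau_i)$.

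Privacy in both directions shows that the law of the view with $z_i=z$ is within $2\delta$ of $(1+2\varepsilon h(z))Q_a$ in $L^1$. Averaging over $z$ gives

$$
\|\Pi_a-(1+2\varepsilon P_ah)Q_a\|_1\le2\delta,
$$

and likewise for $\Pi_a^{i,l}$ with $P_a^l$. Put $Y=\Psi^{-2}\sum_l(P_ah-P_a^lh)^2$, so $Y\le4D/\Psi^2$. We use the triangle inequality for $H$, together with $(\sqrt s-\sqrt t)^2\le e(s-t)^2/4$ for $s,t\ge1/e$. This gives

$$
\sum_lH^2(\Pi_a,\Pi_a^{i,l})\le12D\delta+9\varepsilon^2\Psi^2\int Y\,dQ_a.\tag{4}
$$

**The price of selecting it.** Let $k_i$ be the number of bits that client $i$ downloads. We have $Q_a\le e\min\{\Pi_a,Q_a\}+(Q_a-e^\varepsilon\Pi_a)_+$, and the last measure has mass at most $\delta$. Also $Y\le3k_i+e^{Y-3k_i}$. Therefore

$$
\int Y\,dQ_a\le3e\int k_i\,d\Pi_a+e\int e^{Y-3k_i}\,dQ_a+4D\delta/\Psi^2.\tag{5}
$$

Under $Q_a$, the conversation $\tau_i$ is determined by $R$, the client's coins and the sequence of downloads. The first two are independent of $a$. Once they are fixed, each download sequence specifies one fixed function $h$, and at most $4^k$ sequences have total length $k$. Bound the realized term by the sum over all sequences and apply (2):

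$$
\mathbb E_a\int e^{Y-3k_i}\,dQ_a\le2\sum_{k\ge0}4^ke^{-3k}\le3.
$$

By (5), the expectation of (4) is at most $48D\delta+74\varepsilon^2\Psi^2(\mathbb Ek_i+1)$. Every client checks in, so $\sum_i(\mathbb Ek_i+1)\le T$. Inequality (3) and $n\delta\le10^{-4}$ complete the proof. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Take a code of bias at most $\alpha/2$, and let $W=\max_a\mathbb E_{q_a}\|g\|_\infty^2$. If $W\le\alpha^2/4$, output $c_a$ without using any clients. Otherwise run the code on $n=\lceil20W/(\varepsilon^2\alpha^2)\rceil$ clients. Output $c_a$ plus the average of $o\|g\|_\infty/\tanh(\varepsilon/2)$. The bias is at most $\alpha/2$, and the variance is at most $5W/(n\varepsilon^2)\le\alpha^2/4$. The cost is $O(n(1+\max_a\mathrm{KL}(q_a\|p)))$.

**Lower bound.** Suppose that a protocol has error $\alpha$ and cost at most $T>0$. Put $\sigma=1/(200\varepsilon\sqrt T)$ and $\lambda=8\alpha/\sigma$.

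Call a signed measure $V$ on $\mathcal Z$ a *contrast* if it has total mass zero and $\|V\|_1\le1$. Every contrast is a difference of two probability measures. Moreover, $\max_VVf=\min_{c'\in\mathbb R}\|f-c'\|_\infty$.

*Step 1: one useful question.* Let $\nu$ be a prior on $A$, and let $V_a$ be contrasts with $V_af_a=4\alpha$ on its support. We claim that there are a function $|h|\le1$ and a nonempty set $B\subseteq\operatorname{supp}\nu$ such that

$$
V_ah\ge\sigma\sqrt{\log(e/\nu(B))}\qquad\text{for all }a\in B.\tag{6}
$$

Otherwise $\nu(V_ah\ge t)\le e^{1-t^2/\sigma^2}$ for all $|h|\le1$ and $t>0$. Applying this to $\pm h$ and integrating gives

$$
\mathbb E_\nu\exp\big((V_ah)^2/(8\sigma^2)\big)\le1+2e/7\le2.
$$

Write $V_a=P_a-P_a^1$. Lemma 3 with $D=1$ and $\Psi^2=8\sigma^2$ gives $\mathbb E_\nu H^2(\Pi_a,\Pi_a^1)\le0.08$. But the two query values differ by $4\alpha$, so accuracy forces $2\alpha\ge4\alpha(1-\mathrm{TV}(\Pi_a,\Pi_a^1))$. Thus $H^2\ge1/4$ on the support of $\nu$, a contradiction.

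*Step 2: a code for each prior and choice of contrasts.* For any prior $\nu$ and any contrasts $(V_a)$, we construct a code with

$$
\sum_a\nu_a\Big[\mathrm{KL}(q_a\|p)+\frac{\mathbb E_{q_a}\|g\|_\infty^2}{\lambda^2}+\frac{V_a(f_a-\mathbb E_{q_a}g)}{\alpha}\Big]\le5.\tag{7}
$$

Let $\gamma_a=V_af_a/\alpha$ and $A_1=\{a:\nu_a>0,\ \gamma_a\ge4\}$. If $A_1$ is empty, the code that always sends $g=0$ works. Otherwise let $\nu'=\nu(\cdot\mid A_1)$.

Apply Step 1 to $\nu'(\cdot\mid A_i)$ and the contrasts $4V_a/\gamma_a$, obtaining $h_i$ and $B_i\subseteq A_i$. Put $A_{i+1}=A_i\setminus B_i$, and repeat until nothing remains. Define

$$
\ell_i=\log\frac{e\,\nu'(A_i)}{\nu'(B_i)}\ge1,\qquad g_i=\lambda\sqrt{\ell_i}\,h_i.
$$

The code sends $g_i$ for $a\in B_i$, and $0$ for $a\notin A_1$. Its prior is $p=\frac12\delta_0+\frac12\sum_i\nu'(B_i)\delta_{g_i}$.

For $a\in B_i$, inequality (6) gives $V_ag_i/\alpha\ge2\gamma_a\ell_i\ge\gamma_a+2\ell_i$. Also

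$$
\mathrm{KL}(q_a\|p)\le\log2+\ell_i-1+\log\frac1{\nu'(A_i)}.
$$

The bracket in (7) is therefore at most $\log2-1+\log(1/\nu'(A_i))$. Its average under $\nu'$ is at most $\log2$, because

$$
\sum_i\nu'(B_i)\log\frac1{\nu'(A_i)}\le\int_0^1\log\frac1t\,dt=1.
$$

On the rest of the support of $\nu$, the bracket is at most $\log2+4$. This proves (7).

*Step 3: one code for all queries.* Substitute $U_a=\nu_aV_a$. The left side of (7) is then linear in $(\nu,U)$, which ranges over a compact convex set. It is also convex under mixing of finitely supported codes with $q_a\ll p$, since KL is jointly convex.

The minimax theorem of Fan (1953) permits exchanging infimum and maximum for a function that is convex in one argument, and continuous and concave in the other on a compact convex set. Hence a single code makes the left side of (7) at most $6$ for all $(\nu,V)$. Taking point masses for $\nu$ shows that this code has bias at most $6\alpha$, divergences at most $6$, and second moments at most $6\lambda^2$. So $\kappa_{6\alpha}(F)\le42\lambda^2\le C\varepsilon^2\alpha^2T$. ∎

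### A.3 Moduli of smoothness

The following estimates use classical arguments (DeVore & Lorentz, 1993).

**Lemma 4.** *For convex $1$-Lipschitz $\varphi$, $s>0$ and $K\ge0$:*

1. *$\omega_2(s/2)\le\omega_2(s)/2$ and $S_{K+1}\le5S_K$;*
2. *$4^K\omega_2(2^{-K})\le2S_K$;*
3. *$0\le\varphi_{2s^2}-\varphi\le3\omega_2(s)$;*
4. *$\|\varphi_\tau^{(k)}\|_\infty\le C\omega_k(s)/s^k$ for $k\in\{2,3\}$ and $\tau\ge s^2$.*

*Proof.* Let $D_s\varphi(t)=\varphi(t+s)-2\varphi(t)+\varphi(t-s)\ge0$.

(1) The map $s\mapsto D_s\varphi(t)$ is convex and vanishes at $0$. The bound on $S_{K+1}$ follows from monotonicity of $\omega_3$.

(2) The identity $D_{2s}=4D_s+D_s^2$ gives $4\omega_2(s)\le\omega_2(2s)+2\omega_3(s)$. Iterate this and use $\omega_2(1)\le2$.

(3) The difference equals $\frac12\mathbb ED_{\sqrt2s|Z|}\varphi$. Since $\omega_2(ks)\le k^2\omega_2(s)$ for positive integers $k$, it is at most $\frac12\mathbb E(1+\sqrt2|Z|)^2\omega_2(s)\le3\omega_2(s)$.

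(4) Let $U$ be a sum of $k$ independent uniform variables on $[0,s/k]$, and put $f=(-1)^k\mathbb E\Delta_U^k\varphi$. Then $\|f\|_\infty\le\omega_k(s)$. The function $\varphi-f$ is a fixed linear combination of the functions $\mathbb E\varphi(t+lU)$ for $1\le l\le k$. Their $k$th derivatives are $(ls/k)^{-k}\Delta^k_{ls/k}\varphi(t)$, so $\|(\varphi-f)^{(k)}\|_\infty\le C\omega_k(s)/s^k$. Gaussian smoothing preserves this bound, and the smoothing of $f$ has $k$th derivative at most $C\|f\|_\infty\tau^{-k/2}$. ∎

### A.4 Proof of Theorem 2(a)

The heat equation gives $\partial_\tau\varphi'_\tau=\varphi'''_\tau/2$. By Lemma 4(4), $\|\psi_j\|_\infty\le C2^j\omega_3(2^{-j})=B_j$ for $j>j_0$. In particular, $\psi_j=0$ whenever $p_j=0$. If there is any level above $j_0$, then $2^{j_0}\ge S_I$. So $\omega_3(h)\le4h$ gives $\sum_{j>j_0}p_j\le1/2$. The protocol is therefore well defined, and it is private by Section 2.1.

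Given $j$, $w_i$ and the record, the client's value $t$ is normal with mean $\langle w_i,x\rangle+y$ and variance $4^{-j}$. Also $\mathbb E_\xi[\|x\|\operatorname{sign}\langle x,\xi\rangle\,\xi]=\sqrt{2/\pi}\,x$. Smoothing $\psi_j$ with variance $4^{-j}$ gives $\varphi'_{2\cdot4^{-j}}-\varphi'_{2\cdot4^{-(j-1)}}$ for $j>j_0$, and $\varphi'_{2\cdot4^{-j_0}}$ at the base. The levels telescope, so

$$
\mathbb E[\hat g\mid w_i]=\nabla\tilde L(w_i),\qquad\tilde L(w)=\mathbb E\,\varphi_{2\cdot4^{-I}}(\langle w,x\rangle+y).
$$

The function $\tilde L$ is convex, and $0\le\tilde L-L_P\le3\omega_2(2^{-I})\le3\alpha/4$. Furthermore,

$$
\mathbb E\|\hat g\|^2\le\frac{Cd}{\varepsilon^2}\sum_{j:\,p_j>0}\frac{B_j^2}{p_j}\le\frac{Cd}{\varepsilon^2}\Big(1+\frac1{S_I}\sum_{j\le I}4^j\omega_3(2^{-j})\Big)\le\frac{Cd}{\varepsilon^2}.
$$

Averaged projected stochastic gradient descent with step size $\eta$ has expected error at most $1/(2\eta n)+\eta\,\mathbb E\|\hat g\|^2/2$ on $\tilde L$. With the best $\eta$ and $n=\lceil Cd/(\varepsilon^2\alpha^2)\rceil$, this is at most $\alpha/4$.

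The divergence encoded at level $j$ is at most $4^j/2$. Finally, $\sum_jp_j4^j\le4S_I^2+S_I^2/8$ and $S_I\le25S_J$. The expected download is therefore $O(S_J^2)$. ∎

### A.5 Proof of Theorem 2(b)

Let $k_0$ be a large universal integer, and put

$$
K=\max\{0,\ \min\{J,\lfloor\log_4d\rfloor\}-k_0\},\qquad S=S_K,\qquad m=\lfloor d/2\rfloor.
$$

By Lemma 4(1), it suffices to prove that the cost is at least $cmS^2/(\varepsilon^2\alpha^2)$. The constants below do not depend on $k_0$, $\alpha_0$ or $d_0$.

**Step 1: a witness at each scale.** Put $s=2^{-K-10}$ and $\tilde\varphi=\varphi_{2s^2}$. Lemma 4 gives

$$
\|\tilde\varphi-\varphi\|_\infty\le6\cdot2^{-10}4^{-K}S,\qquad\|\tilde\varphi''\|_\infty\le C_1S,
$$

with a universal $C_1\ge1$. The third modulus $\tilde\omega_3$ of $\tilde\varphi$ differs from $\omega_3$ by at most $8\|\tilde\varphi-\varphi\|_\infty$. Hence

$$
\sum_{j=1}^K4^j\tilde\omega_3(2^{-j})\ge\tfrac{15}{16}S-5.
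$$

By the mean value theorem, for $1\le j\le K$ there are $s_j\in(0,2^{-j}]$ and $t_j\in\mathbb R$ with

$$
A_j:=|\tilde\varphi'(t_j-s_j)-2\tilde\varphi'(t_j)+\tilde\varphi'(t_j+s_j)|\ge\tfrac12\,2^j\tilde\omega_3(2^{-j}).
$$

Since $\varphi$ is convex with Lipschitz constant exactly $1$, there is also a point $t_0$ with $|\tilde\varphi'|\ge1/2$ on $[t_0-1,t_0+1]$.

Form a list of *atoms* $(\sigma,\rho,t)$. Level $0$ has the atom $(e_0,0,t_0)$. Level $j\ge1$ has the three atoms

$$
(e_j2^j,\,-2s_j,\,t_j),\qquad(-2e_j2^j,\,0,\,t_j),\qquad(e_j2^j,\,2s_j,\,t_j).
$$

Choose the signs $e_j\in\{\pm1\}$ so that

$$
\Gamma:=\sum_{\text{atoms}}\sigma\,\tilde\varphi'(\rho/2+t)=|\tilde\varphi'(t_0)|+\sum_{j=1}^K2^jA_j.
$$

Then $\Gamma\ge\frac12+\frac12(\frac{15}{16}S-5)_+\ge S/20$. All atoms have $|\rho|\le1$, and $M:=\sum|\sigma|$ satisfies $1\le M\le2^{K+3}$. Set

$$
\eta_0=\frac1{20C_1M},\qquad\theta=\frac{\eta_0}{4M},\qquad G=\theta\Gamma\ge c\,4^{-K}S.
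$$

We need two inequalities:

$$
G\ge32\alpha,\qquad\frac{C_1S}{4m}\le\frac G{16}.\tag{8}
$$

If $K=0$, they hold for small $\alpha_0$ and large $d_0$. If $K\ge1$, then Lemma 4 and the minimality of $J$ give $4^{-K}S\ge\omega_2(2^{-K})/2\ge2^{k_0-2}\alpha$. In this case we also have $d\ge4^{K+k_0}$. So (8) holds for large $k_0$.

**Step 2: the distributions.** Draw a latent triple $(\rho,\eta,t)$ as follows.

* With probability $|\sigma|/(4M)$, take $\rho$ and $t$ from the atom $(\sigma,\rho,t)$, and set $\eta=-\eta_0\operatorname{sign}\sigma$.
* With the remaining probability $3/4$, take $(\rho_*,0,t_0)$, where $\rho_*$ is chosen next.

Define the convex function $\Lambda(\lambda,\mu)=\mathbb E\tilde\varphi(\lambda\rho+\mu\eta+t)$. The atoms contribute at most $1/4$ in absolute value to $\partial_\lambda\Lambda(\frac12,0)$. The last case contributes $\frac34\rho_*\tilde\varphi'(\rho_*/2+t_0)$, whose range over $\rho_*\in[-1,1]$ contains $[-\frac38,\frac38]$. We can therefore choose $\rho_*$ so that

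$$
\nabla\Lambda(\tfrac12,0)=(0,-G).
$$

Also $\partial_\mu^2\Lambda\le\eta_0^2C_1S/4=\theta S/20\le G$. With $\Lambda_0=\Lambda(\frac12,0)$, it follows that

$$
\Lambda(\lambda,\mu)\ge\Lambda_0-G\mu,\qquad\Lambda(\tfrac12,\tfrac12)\le\Lambda_0-\tfrac38G.\tag{9}
$$

Let $a,b\in\{\pm1\}^m$ be independent and uniform, and let $\zeta=32\alpha/G\le1$. Under $P_{a,b}$, the record is $(0,0)$ with probability $1-\zeta$. Otherwise, draw the latent triple. Then draw $u,v\in\{\pm1\}^m$ with independent coordinates and means $\rho a$ and $\eta b$. With an independent standard normal $Z$, set

$$
x=(u,v)/\sqrt{2m},\qquad y=t+\sqrt2\,sZ.
$$

If $d$ is odd, the last coordinate of $x$ is zero and is ignored below.

**Step 3: a good model is correlated with $b$.** For $w=(w',w'')$ in the unit ball, put $\lambda(w)=\langle w',a\rangle/\sqrt{2m}$ and $\mu(w)=\langle w'',b\rangle/\sqrt{2m}$. Given the latent triple, $\langle w,x\rangle$ has mean $\lambda(w)\rho+\mu(w)\eta$ and variance at most $1/(2m)$. By Jensen's inequality, Taylor's theorem and (8),

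$$
0\le L_{P_{a,b}}(w)-(1-\zeta)\varphi(0)-\zeta\Lambda(\lambda(w),\mu(w))\le\zeta G/16.
$$

The unit vector $(a,b)/\sqrt{2m}$ has $\lambda=\mu=\frac12$. By (9), the expected excess risk, averaged over $(a,b)$, is at least $32\alpha\big(\frac5{16}-\mathbb E\mu(\hat w)\big)$. A successful protocol must therefore have $\mathbb E\mu(\hat w)>1/4$.

Let $P^l_{a,b}$ be the record law with $b_l$ flipped, and put $H_l=H(\Pi_{a,b},\Pi^l_{a,b})$. Symmetry of $b$ and Cauchy–Schwarz give

$$
\mathbb E[\hat w''_lb_l]=\tfrac12\mathbb E\Big[b_l\int\hat w''_l\,d(\Pi_{a,b}-\Pi^l_{a,b})\Big]\le\sqrt{\mathbb E(\hat w''_l)^2\;\mathbb EH_l^2}.
$$

Summing over $l$ and using $\|\hat w\|\le1$ gives $\mathbb E\mu(\hat w)\le\big(\frac1{2m}\sum_l\mathbb EH_l^2\big)^{1/2}$. Thus

$$
\frac1m\sum_l\mathbb EH_l^2>\frac18.\tag{10}
$$

**Step 4: every fixed question has a small signal.** For a random vector $X$ and $r\ge2$, write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, where $|X|$ is the Euclidean norm. Let $\chi_E$ be the characters of the uniform cube. The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) states that

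$$
\Big\|\sum_Ec_E\chi_E\Big\|_r^2\le\sum_E(r-1)^{|E|}|c_E|^2\tag{11}
$$

for real coefficients. It extends to vector coefficients because $\|X\|_r^2\le\sum_l\|X_l\|_r^2$.

Fix $|h|\le1$. Let $h_t(u,v)$ be the value of $h$ on the record of Step 2, averaged over $Z$. Let $\partial_lh_t$ be half the difference between its values at $v_l=1$ and $v_l=-1$. Define

$$
Y_t^\eta(u,b)=\big(\mathbb E_v\,\partial_lh_t(u,v)\big)_{l\le m},
$$

where $v$ has independent coordinates and mean $\eta b$. Let $N_\rho$ denote averaging over $u$ with independent coordinates and mean $\rho a$. By multilinearity, the vector $X=(P_{a,b}h-P^l_{a,b}h)_{l\le m}$ equals

$$
2\zeta\theta\sum_{\text{atoms}}\sigma\,N_\rho Y_t^{-\eta_0\operatorname{sign}\sigma}\tag{12}
$$

up to the signs of its coordinates. We use three estimates.

*(i) For $|\eta|\le1/2$, we have $|Y_t^\eta|\le(1-\eta^2)^{-1/2}\le2$ pointwise.* This is Bessel's inequality for the standardized coordinates of $v$. In particular $|Y_t^0|\le1$, and $Y_t^0$ does not depend on $b$.

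*(ii) For fixed $u$ and $|\eta|\le1/2$, we have $\|Y_t^\eta-Y_t^0\|_r\le5|\eta|\sqrt r$, with the norm taken over $b$.* Let $\hat h(E)$ be the Fourier coefficients of $h_t(u,\cdot)$. If $r\eta^2\le1/2$, then (11) bounds the squared norm by

$$
\sum_{|E|\ge2}|E|\,(r\eta^2)^{|E|-1}\hat h(E)^2\le2r\eta^2.
$$

Otherwise (i) bounds the norm by $3\le5|\eta|\sqrt r$. The estimate survives averaging over $u$, by Minkowski's inequality.

*(iii) We have $\|(N_{-\rho}-2N_0+N_\rho)Y_t^0\|_r\le4\min\{1,r\rho^2\}$, with the norm taken over $a$.* The operator removes Fourier degree zero and all odd degrees, and multiplies each even degree $k\ge2$ by $2\rho^k$. If $r\rho^2\le1$, then (11) and (i) give the bound $2r\rho^2$. The bound $4$ always holds by (i).

In (12), use (ii) to replace each $Y_t^{\pm\eta_0}$ by $Y_t^0$. Then apply (iii) to the three atoms of each level $j\ge1$. This yields

$$
\|X\|_r\le2\zeta\theta\Big(5M\eta_0\sqrt r+1+4\sum_{j\ge1}2^j\min\{1,4r\,4^{-j}\}\Big)\le C\zeta\theta\sqrt r.
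$$

Here $M\eta_0\le1$, and the sum is geometric on each side of $2^j=2\sqrt r$. In particular, the bound does not grow with the number of levels.

Since $\zeta\theta=32\alpha/\Gamma\le640\alpha/S$, we have $\|X\|_r\le W\sqrt r$ for all $r\ge2$, where $W=C\alpha/S$. For $\Psi^2=4eW^2$,

$$
\mathbb Ee^{|X|^2/\Psi^2}\le1+\sum_{k\ge1}\frac{(2kW^2/\Psi^2)^k}{k!}\le\sum_{k\ge0}2^{-k}=2.
$$

So (2) holds with parameter $(a,b)$ and $D=m$. For a protocol of cost $T$, Lemma 3 and (10) give $300\varepsilon^2\Psi^2T/m>1/10$. Hence $T\ge cmS^2/(\varepsilon^2\alpha^2)$. ∎
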